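\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\TW}{\mathcal{TW}}
\newcommand{\Ai}{{\operatorname{Ai}}}
\newcommand{\eqlaw}{\stackrel{\Le}{=}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bracket}[1]{\langle #1 \rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Max-independence in $\TW_2$: a variational proof]{A short variational proof of max-independence for the GUE Tracy-Widom distribution}
\author{Claude}
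\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barhoumi-Andr\'eani wrote the GUE Tracy-Widom distribution, in two explicit ways, as the law of a maximum of independent random variables. We give a short proof of both representations, with the same random variables. Ky Fan's inequality for the sum of the first $k$ eigenvalues of the Airy kernel yields at once the regularity of these eigenvalues, their derivative almost everywhere and their limit at $-\infty$. The first representation follows immediately, and the second by Parseval's identity. The proof needs no perturbation theory, no simplicity of the spectrum and no regularity of the eigenvectors in the parameter.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{Sec:Intro}

\subsection{Motivations}

The Tracy-Widom distribution $\TW_2$ is the limiting law of the rescaled largest eigenvalue of a GUE matrix \cite{TW}. To define it, let $\bracket{\cdot,\cdot}$ and $\norm{\cdot}$ be the scalar product and the norm of the real space $L^2(\Rr_+)$. For $s \in \Rr$, set $\Ai_s := \Ai(\cdot + s)$, and let $\Hb_s$ be the operator on $L^2(\Rr_+)$ with kernel $\Ai(x + y + s)$. This operator is self-adjoint, Hilbert-Schmidt and injective (see \S~\ref{SubSec:Prerequisites}). It therefore has an orthonormal basis of eigenvectors $(\Psi_k^{(s)})_{k \geq 1}$, which we order so that the corresponding eigenvalues of $\Hb_s^2$ satisfy $\lambda_1(s) \geq \lambda_2(s) \geq \dots > 0$. Then
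\begin{align}\label{Eq:Fredholm}
\Pp(\TW_2 \leq s) := \det(I - \Hb_s^2) = \prod_{k \geq 1} (1 - \lambda_k(s)).
\end{align}
We choose the basis arbitrarily for each $s$.

Can $\TW_2$ be built from independent random variables? Barhoumi-Andr\'eani \cite{BA} recounts the history of this question and answers it with what he calls a \emph{max-independence structure}, an equality in law with a maximum of independent variables. Every distribution function factors as $F = \prod_{k \geq 1} F^{2^{-k}}$, so the substance of the answer lies in the explicit laws. We accordingly state his main theorem \cite[thm.~1.2]{BA} with all three descriptions of these laws \cite[lem.~2.1, thm.~2.3, lem.~2.5]{BA}.

\begin{theorem}[Max-independence structures in $\TW_2$, \cite{BA}]\label{Thm:Main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $k \geq 1$, the function
\begin{align}\label{Def:Density}
f_k(s) := \bracket{\Ai_s, \Psi_k^{(s)}}^2
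\end{align}
is a probability density on $\Rr$. If $(Z'_k)_{k \geq 1}$ are independent with these densities, then
\begin{align*}
\boxed{\TW_2 \eqlaw \max_{k \geq 1} Z'_k}
\end{align*}

\item[(ii)] For all $k \geq 1$ and $t \in \Rr$,
\begin{align*}
\Pp(Z'_k > t) = \exp\left( - \int_{-\infty}^t \Psi_k^{(s)}(0)^2 \, ds \right).
\end{align*}

\item[(iii)] For every $\ell \geq 0$, there is a real random variable $Z_\ell$ such that
\begin{align*}
\Pp(Z_\ell \leq t) = \exp\left( - \int_t^{+\infty} \norm{\Hb_s^\ell \Ai_s}^2 \, ds \right), \qquad t \in \Rr.
\end{align*}
If $(Z_\ell)_{\ell \geq 0}$ are independent, then
\begin{align*}
\boxed{\TW_2 \eqlaw \max_{\ell \geq 0} Z_\ell}
\end{align*}
\end{enumerate}
Both maxima are almost surely attained.
\end{theorem}

The contribution of this note is a simpler proof of this theorem.

\subsection{Previous approaches in the literature}

In \cite{BA}, each of the three parts has its own argument. Parts (i) and (ii) use two versions of a lemma of Fuchs \cite{Fuchs}, obtained by differentiating the eigenvalue equation in $s$. Both versions assume that the eigenvalues and the eigenvectors are differentiable. The usual justification is to prove that the spectrum is simple and then apply perturbation theory. The limit $\lambda_k(-\infty) = 1$ is a further input. Part (iii) uses the logarithmic derivative of the determinant, an expansion of the resolvent, and lower bounds for multiple integrals of Airy functions (see remark~\ref{Rk:Bounds}).

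The formula for $\lambda_k'$ and the limit $\lambda_k(-\infty) = 1$ go back to Tracy and Widom \cite[\S~IV.B]{TW}. They are reproved by Shen and Serkh \cite[thms.~2.1 and 3.5]{ShenSerkh}, whose computation of the derivative relies on the continuity of the eigenvectors in $s$.

Nikeghbali \cite[thm.~1.1]{Nikeghbali} has recently constructed, for every $\beta > 0$, independent variables whose $k$-th largest has the law of the $k$-th point of the $\mathrm{Airy}_\beta$ process, for each $k$. His proof follows the zeros of a generating function. For the finite GUE, he also observes \cite[\S~1.1]{Nikeghbali} that the eigenvalues of the restricted kernel are monotone by the variational principle, and are survival functions. This observation is close in spirit to our argument, but by itself it does not identify the densities.

\subsection{The variational approach}

We freeze the eigenvectors at a value $s$ of the parameter and move only the operator. Ky Fan's inequality \cite{Fan} then reads
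\begin{align}\label{Eq:Key}
\sum_{j = 1}^k \int_t^{+\infty} \bracket{\Ai_u, \Psi_j^{(s)}}^2 \, du \leq \lambda_1(t) + \dots + \lambda_k(t), \qquad \text{with equality at } t = s.
\end{align}
Exchanging $s$ and $t$ shows that the right-hand side is locally Lipschitz. The contact at $t = s$ gives its derivative, and letting $t \to -\infty$ gives its limit. Thus $\lambda_k$ is the survival function of the density $f_k$, and each part of theorem~\ref{Thm:Main} follows from this in a few lines.

The tools are classical. Differentiating a maximum at a frozen maximiser is the envelope theorem, see Milgrom and Segal \cite{MilgromSegal}. Ky Fan's inequality has been used to differentiate sums of eigenvalues of symmetric matrices, for instance by Overton and Womersley \cite{OvertonWomersley} and by Brustad \cite{Brustad}.

\subsection{Organisation of the paper}

\begin{itemize}
\item Section~\ref{Sec:TW} contains the whole proof of theorem~\ref{Thm:Main}. In \S~\ref{SubSec:GUE}, we apply the same method to the GUE of finite size.
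\item The $\Psi_k^{(s)}$ are also described in \cite{BA} as the eigenfunctions of a differential operator found in \cite{TW}. Our proof does not use this known fact. For completeness, it is verified in Appendix~\ref{Annex:Commuting}.
\end{itemize}

\section{$\TW_2$ as a maximum of independent random variables}\label{Sec:TW}

\subsection{Prerequisites}\label{SubSec:Prerequisites}

We use two standard properties of the Airy function \cite[(9.5.1), (9.7.5)]{NIST}:
\begin{itemize}
\item it is entire, and $\Ai(x + z) = O(e^{-x})$ for $x \geq 0$, uniformly for $z$ in compact subsets of $\Cc$;
\item $\Ai(x) = \frac{1}{2\pi} \int_\Rr e^{i x \xi} e^{i \xi^3/3} \, d\xi$ as a tempered distribution.
\end{itemize}

By the first property, $u \mapsto \norm{\Ai_u}$ is locally bounded, $u \mapsto \bracket{\Ai_u, g}$ extends to an entire function for every $g \in L^2(\Rr_+)$, and the symmetric kernel of $\Hb_s$ is square integrable, with
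\begin{align}\label{Eq:Trace}
\operatorname{tr} \Hb_s^2 = \int_s^{+\infty} \norm{\Ai_u}^2 \, du < \infty.
\end{align}

Moreover, for all $g \in L^2(\Rr_+)$,
\begin{align}\label{Eq:Plancherel}
\norm{\Hb_s g}^2 = \int_s^{+\infty} \bracket{\Ai_u, g}^2 \, du, \qquad \norm{g}^2 = \int_\Rr \bracket{\Ai_u, g}^2 \, du.
\end{align}
The first identity holds because $\Hb_s g(x) = \bracket{\Ai_{s + x}, g}$. The second is Plancherel's theorem. Indeed, for $g \in C_c^\infty(0, +\infty)$, the function $u \mapsto \bracket{\Ai_u, g}$ is the inverse Fourier transform of $e^{i\xi^3/3} \int e^{i x \xi} g(x) \, dx$, and $\lvert e^{i\xi^3/3} \rvert = 1$. The general case follows by density.

A nonzero entire function cannot vanish on a half-line, so \eqref{Eq:Plancherel} gives $0 < \norm{\Hb_s g} < \norm{g}$ for $g \neq 0$. Hence $\Hb_s$ is injective and $0 < \lambda_k(s) < 1$ for all $k$.

Last, Ky Fan's inequality states that, for orthonormal vectors $e_1, \dots, e_k$,
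\begin{align}\label{Eq:KyFan}
\sum_{j = 1}^k \norm{\Hb_t e_j}^2 \leq \lambda_1(t) + \dots + \lambda_k(t).
\end{align}
It holds because the left-hand side equals $\sum_{i \geq 1} c_i \lambda_i(t)$, where the weights $c_i := \sum_{j \leq k} \bracket{e_j, \Psi_i^{(t)}}^2$ lie in $[0, 1]$ and add up to $k$.

\subsection{Proof of theorem~\ref{Thm:Main}}

\begin{lemma}[Envelope lemma]\label{Lemma:Envelope}
Let $(G_s)_{s \in \Rr}$ be $C^1$ functions on $\Rr$ such that $(s, t) \mapsto G_s'(t)$ is bounded on compact sets and
\begin{align*}
G_s(t) \leq G_t(t) =: G(t) \qquad \text{for all } s, t \in \Rr.
\end{align*}
Then $G$ is locally Lipschitz, and $G'(s) = G_s'(s)$ for almost every $s$.
\end{lemma}

\begin{proof}
For $s, t$ in a compact interval, $G(s) - G(t) \leq G_s(s) - G_s(t) \leq C \lvert s - t \rvert$, and one can exchange $s$ and $t$. So $G$ is locally Lipschitz, hence differentiable at almost every $s$. At such a point, the nonnegative function $G - G_s$ vanishes, and therefore so does its derivative.
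\end{proof}

\begin{lemma}[The eigenvalues are survival functions]\label{Lemma:Survival}
Each $\lambda_k$ is locally Lipschitz, and
\begin{align*}
\lambda_k' = -f_k \ \text{ almost everywhere}, \qquad \lambda_k(-\infty) = 1, \qquad \lambda_k(+\infty) = 0.
\end{align*}
\end{lemma}

\begin{proof}
Fix $k$, and let $G_s(t)$ be the left-hand side of \eqref{Eq:Key}. By \eqref{Eq:Plancherel} and \eqref{Eq:KyFan},
\begin{align*}
G_s(t) = \sum_{j = 1}^k \norm{\Hb_t \Psi_j^{(s)}}^2 \leq \lambda_1(t) + \dots + \lambda_k(t) = G_t(t) =: G(t).
\end{align*}
Bessel's inequality gives $\lvert G_s'(t) \rvert \leq \norm{\Ai_t}^2$. By lemma~\ref{Lemma:Envelope}, $G$ is locally Lipschitz and $G' = -(f_1 + \dots + f_k)$ almost everywhere.

We have $G_0 \leq G \leq k$, and $G_0(-\infty) = k$ by \eqref{Eq:Plancherel}, so $G(-\infty) = k$. By \eqref{Eq:Trace}, $G(+\infty) = 0$. Subtracting the same statements for $k - 1$ gives the lemma.
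\end{proof}

\begin{proof}[Proof of theorem~\ref{Thm:Main}]
Recall that a locally Lipschitz function is the integral of its derivative.

\smallskip
(i) By lemma~\ref{Lemma:Survival}, the nonnegative function $f_k$ is Lebesgue measurable with integral $1$, and $\Pp(Z'_k > t) = \lambda_k(t)$. Formula \eqref{Eq:Fredholm} becomes
\begin{align*}
\Pp(\TW_2 \leq t) = \prod_{k \geq 1} \Pp(Z'_k \leq t) = \Pp\Big( \sup_{k \geq 1} Z'_k \leq t \Big).
\end{align*}

(ii) The eigenvector $\Psi_k^{(s)} = \pm \lambda_k(s)^{-1/2} \Hb_s \Psi_k^{(s)}$ is a continuous function on $\Rr_+$. Evaluating it at $0$ gives
\begin{align*}
\Psi_k^{(s)}(0)^2 = \frac{f_k(s)}{\lambda_k(s)} = -(\log \lambda_k)'(s) \qquad \text{for almost every } s.
\end{align*}
Since $\lambda_k(-\infty) = 1$, integration over $(-\infty, t]$ gives the claim.

\smallskip
(iii) Parseval's identity gives $\norm{\Hb_s^\ell \Ai_s}^2 = \sum_{k \geq 1} \lambda_k(s)^\ell f_k(s)$. The terms are nonnegative and $f_k = -\lambda_k'$ almost everywhere, so
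\begin{align}\label{Eq:Powers}
I_\ell(t) := \int_t^{+\infty} \norm{\Hb_s^\ell \Ai_s}^2 \, ds = \sum_{k \geq 1} \frac{\lambda_k(t)^{\ell + 1}}{\ell + 1}.
\end{align}
The sum is finite by \eqref{Eq:Trace}. Hence the integral $I_\ell$ is continuous and decreases to $0$ at $+\infty$. As $t \to -\infty$, each of the infinitely many terms of the sum tends to $1/(\ell + 1)$, so $I_\ell(t) \to +\infty$. Thus $e^{-I_\ell}$ is the distribution function of a real random variable $Z_\ell$. Summing \eqref{Eq:Powers} over $\ell$ gives
\begin{align*}
\sum_{\ell \geq 0} I_\ell(t) = -\sum_{k \geq 1} \log(1 - \lambda_k(t)) < \infty,
\end{align*}
and \eqref{Eq:Fredholm} becomes $\Pp(\TW_2 \leq t) = \prod_{\ell \geq 0} e^{-I_\ell(t)} = \Pp(\sup_{\ell \geq 0} Z_\ell \leq t)$.

\smallskip
Finally, the sums $\sum_k \Pp(Z'_k > t) = \sum_k \lambda_k(t)$ and $\sum_\ell \Pp(Z_\ell > t) \leq \sum_\ell I_\ell(t)$ are finite for every $t$. By the Borel-Cantelli lemma, both sequences tend to $-\infty$ almost surely, so both suprema are attained.
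\end{proof}

\begin{remark}\label{Rk:Bounds}
The divergence $I_\ell(-\infty) = +\infty$ is \cite[lem.~2.1]{BA}. It is deduced there from lower bounds of order $\lvert s \rvert^{(3\ell + 1)/2}$ for $\norm{\Hb_s^\ell \Ai_s}^2$ as $s \to -\infty$. These bounds cannot hold for $\ell \geq 1$: the operator $\Hb_s$ is a contraction and $\Ai$ is bounded on $\Rr$, so $\norm{\Hb_s^\ell \Ai_s}^2 \leq \norm{\Ai_s}^2 = O(\lvert s \rvert)$. The statement of that lemma is nevertheless correct, as \eqref{Eq:Powers} shows.
\end{remark}

\subsection{Extension to the GUE}\label{SubSec:GUE}

Lemma~\ref{Lemma:Envelope} also gives the finite-size result \cite[thm.~3.1]{BA}. The derivative that it computes here is obtained by direct differentiation in \cite{BA}, and earlier in \cite{NadalMajumdar}.

Let $\mu$ be the standard Gaussian measure. Let $M_N$ be the largest eigenvalue of a GUE matrix of size $N$, normalised so that the joint law of the eigenvalues is proportional to $\prod_{i < j} (x_i - x_j)^2 \, d\mu^{\otimes N}$. Write $P_k(\cdot \vert s)$ for the monic orthogonal polynomial of degree $k$ for $\mu$ restricted to $(-\infty, s)$.

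\begin{theorem}[Max-independence structure at finite size, \cite{BA}]
For every $k \geq 0$, the measure $P_k(x \vert x)^2 \, d\mu(x)/k!$ is a probability measure. If $(W_k)_{k \geq 0}$ are independent with these laws, then
\begin{align*}
\boxed{M_N \eqlaw \max_{0 \leq k \leq N - 1} W_k}
\end{align*}
\end{theorem}

\begin{proof}
Set $h_k(s) := \int_{-\infty}^s P_k(x \vert s)^2 \, d\mu(x)$. Heine's formula for Hankel determinants \cite[\S~2.2]{Szego} gives $\Pp(M_N \leq s) = \prod_{k < N} h_k(s)/h_k(+\infty)$, and $h_k(+\infty) = k!$.

The coefficients of $P_k(\cdot \vert s)$ are continuous functions of the truncated moments of $\mu$, hence of $s \in (-\infty, +\infty]$. Moreover, $P_k(\cdot \vert t)$ minimises $\int_{-\infty}^t P^2 \, d\mu$ among monic polynomials $P$ of degree $k$. So lemma~\ref{Lemma:Envelope} applies to $G_s(t) := -\int_{-\infty}^t P_k(x \vert s)^2 \, d\mu(x)$, and yields $dh_k(x) = P_k(x \vert x)^2 \, d\mu(x)$. Since $h_k(s) \leq \int_{-\infty}^s x^{2k} \, d\mu(x) \to 0$ as $s \to -\infty$, the function $h_k/k!$ is the distribution function of $W_k$.
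\end{proof}

\appendix
\section{The commuting differential operator}\label{Annex:Commuting}

Fix $s$ and write $\Hb := \Hb_s$. Let $\Se$ be the space of smooth functions on $[0, +\infty)$ that decrease rapidly together with all their derivatives. Define on $\Se$ the operator
\begin{align*}
\Le g(x) := (x g'(x))' - x(x + s) g(x).
\end{align*}
The following result is known, see \cite[\S~IV.B]{TW} and \cite[\S~2.2.3]{ShenSerkh}. Our proof of simplicity is modelled on that of Slepian and Pollak \cite{SlepianPollak} for the sine kernel.

\begin{lemma}[Identification of the eigenvectors]
The $\lambda_k(s)$ are distinct, so each $\Psi_k^{(s)}$ is unique up to sign. The eigenfunctions of $\Le$ in $\Se$ are exactly the nonzero multiples of the $\Psi_k^{(s)}$.
\end{lemma}

\begin{proof}
By the decay of $\Ai$ and Cauchy's estimates, the range of $\Hb$ consists of entire functions whose restrictions belong to $\Se$. The operator $\Le$ is symmetric on $\Se$, and the Airy equation gives
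\begin{align*}
(\Le_x - \Le_y) \Ai(x + y + s) = (x - y) \big( \Ai''(x + y + s) - (x + y + s) \Ai(x + y + s) \big) = 0.
\end{align*}
Hence $\Le \Hb = \Hb \Le$ on $\Se$. Each eigenspace $E$ of $\Hb^2$ is a finite-dimensional subspace of $\Se$, so it has an orthonormal basis of common eigenvectors of $\Hb$ and $\Le$.

If a nonzero entire function $g = \sum_n c_n x^n$ satisfies $\Le g = \chi g$, then
\begin{align}\label{Eq:Recursion}
(n + 1)^2 c_{n + 1} = \chi c_n + s c_{n - 1} + c_{n - 2}, \qquad c_{-1} = c_{-2} = 0.
\end{align}
Thus $g(0) \neq 0$, and $\chi = g'(0)/g(0)$ determines $g$ up to a factor.

Let $g, h$ belong to the above basis of $E$, with $\Hb g = \alpha g$ and $\Hb h = \beta h$, so that $\beta = \pm \alpha \neq 0$. Integrating by parts in $(\Hb g)'$ and in $(\Hb g)''$ gives
\begin{align*}
\alpha g' + \Hb g' = -g(0) \Ai_s, \qquad \alpha g'' - \Hb g'' = g'(0) \Ai_s - g(0) \Ai_s'.
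\end{align*}
Take the scalar product with $h$, using $\bracket{\Ai_s, h} = \beta h(0)$ and $\bracket{\Ai_s', h} = \beta h'(0)$:
\begin{align*}
(\alpha + \beta) \bracket{g', h} = -\beta g(0) h(0), \qquad (\alpha - \beta) \bracket{g'', h} = \beta \big( g'(0) h(0) - g(0) h'(0) \big).
\end{align*}
The first identity excludes $\beta = -\alpha$. The second then gives $g'(0)/g(0) = h'(0)/h(0)$, so $g$ and $h$ are proportional. Therefore $\dim E = 1$, and $\Le \Psi_k^{(s)} = \chi_k \Psi_k^{(s)}$ for some $\chi_k$.

The $\chi_k$ are distinct by \eqref{Eq:Recursion}. Since $\Le$ is symmetric, any of its eigenfunctions in $\Se$ is orthogonal to all but at most one vector of the basis $(\Psi_k^{(s)})_k$. It is thus a multiple of one of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BA}
Y. Barhoumi-Andr\'eani, \emph{Remarkable structures in integrable probability, I: max-independence structures}, arXiv:2401.08033 (2024).

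\bibitem{Brustad}
K. K. Brustad, \emph{Total derivatives of eigenvalues and eigenprojections of symmetric matrices}, arXiv:1905.06045 (2019).

\bibitem{Fan}
K. Fan, \emph{On a theorem of Weyl concerning eigenvalues of linear transformations I}, Proc. Nat. Acad. Sci. USA \textbf{35} (1949), 652--655.

\bibitem{Fuchs}
W. H. J. Fuchs, \emph{On the eigenvalues of an integral equation arising in the theory of band-limited signals}, J. Math. Anal. Appl. \textbf{9} (1964), 317--330.

\bibitem{MilgromSegal}
P. Milgrom and I. Segal, \emph{Envelope theorems for arbitrary choice sets}, Econometrica \textbf{70} (2002), 583--601.

\bibitem{NadalMajumdar}
C. Nadal and S. N. Majumdar, \emph{A simple derivation of the Tracy-Widom distribution of the maximal eigenvalue of a Gaussian unitary random matrix}, J. Stat. Mech. (2011), P04001.

\bibitem{Nikeghbali}
A. Nikeghbali, \emph{Independent random variables, individual eigenvalues and spacings in beta ensembles}, arXiv:2612.45702 (2026).

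\bibitem{NIST}
F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{OvertonWomersley}
M. L. Overton and R. S. Womersley, \emph{Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices}, Math. Programming \textbf{62} (1993), 321--357.

\bibitem{ShenSerkh}
Z. Shen and K. Serkh, \emph{On the evaluation of the eigendecomposition of the Airy integral operator}, arXiv:2104.12958 (2021).

\bibitem{SlepianPollak}
D. Slepian and H. O. Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty I}, Bell System Tech. J. \textbf{40} (1961), 43--63.

\bibitem{Szego}
G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{TW}
C. A. Tracy and H. Widom, \emph{Level-spacing distributions and the Airy kernel}, Commun. Math. Phys. \textbf{159} (1994), 151--174.

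\end{thebibliography}

\end{document}
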